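# Instance-Optimal Variance Reduction for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive variance-reduced methods are designed to be nearly optimal in a short list of regimes, such as low or high precision, with or without the Polyak-Łojasiewicz (PL) condition. We show that one gradient estimator can be nearly optimal problem by problem. The governing quantity is the *quadratic variation of the gradient noise along the trajectory*. Up to a logarithm, it bounds from below the cost of every nested estimator. This class contains `SGD`, `SVRG`, `SARAH`, `PAGE` and `SNVRG`, with restart times and batch sizes chosen in hindsight. For smooth components we attain this bound up to logarithms, knowing only the smoothness constant. The resulting algorithm, `Tree-SARAH`, needs neither a target accuracy nor a variance bound, and it recovers the tuned rates under the usual variance conditions. It also replaces the largest noise level in the $\epsilon^{-3}$ rate by the average over level sets, which we prove is optimal up to logarithms among all randomized algorithms. On every fixed $C^\infty$ objective with a bounded initial sublevel set, its complexity is at most $\epsilon^{-2-o(1)}$.

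## 1 Introduction

We seek a point with small gradient for the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E f_\xi(x).\tag{1}$$
The index $\xi$ is either uniform on $\{1,\dots,n\}$ (a finite sum) or drawn from an arbitrary distribution (the online case, written $n=\infty$). The objective may be nonconvex. We start from $x_0$, assume $f^\star=\inf f>-\infty$, and write $\Delta=f(x_0)-f^\star$.

### 1.1 A family of gradient estimators

Variance reduction estimates a new gradient by adding a sampled gradient difference to an earlier estimate. `SVRG` [14] and `SCSG` [19] take the difference with a snapshot. `SARAH` [21], `SPIDER` [7] and `PAGE` [20] take it with the previous iterate. `SNVRG` [26] keeps several snapshots, and hybrid estimators [24] mix differences with fresh gradients. Each method comes with a schedule that says when to restart and how many samples to draw.

### 1.2 One assumption, one schedule

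The schedule is normally derived from a global assumption on the noise. With variance at most $\sigma^2$, the optimal online complexity has leading term $L\Delta\sigma/\epsilon^3$ [1, 7]. If the variance may grow quadratically with the distance from $x_0$, the optimal order is $\epsilon^{-4}$ and the schedule is different [8]. Other conditions tie the variance to the function value and the gradient norm [17]. Each such assumption describes a worst case. The noise met by a particular run can be much smaller, or large for only a short time.

### 1.3 From regimes to instances

Building on [18], Horváth, Lei, Richtárik and Jordan [10] asked for one method that works in every regime given only $L$. Under bounded variance, their two `Geom-SARAH` schedules adapt to the accuracy and to the PL constant. Each is polynomially slower than a tuned method in some regime, and they conjectured that a gap is unavoidable. Later methods dispense with $L$ as well [12, 16]. Jiang et al. [13] attain the optimal exponents in three oracle regimes at once, again under bounded variance.

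These results compare an algorithm with finitely many worst cases. We ask a stronger question: *can one method match, on each individual problem, the best schedule for that problem?*

### 1.4 Contributions

When the components are $L$-smooth, the answer is yes, up to logarithms.

1. **The cost of variance reduction.** Consider $t$ steps of length at most $a/L$, and let $W$ be the quadratic variation of the noise along them, in units of $a^2$. Our estimator tracks the gradient to accuracy $a$ with $\tilde O(t+W)$ queries (Theorem 2). On the same problem and trajectory, every nested estimator needs $\tilde\Omega(t+W)$ queries, even one designed with full knowledge of both (Theorem 3).
2. **An algorithm with no variance assumption.** `Tree-SARAH` turns this into a complexity bound that holds at every accuracy (Theorem 4). The usual regimes follow by estimating $W$ (Corollary 5). In particular, for smooth components the gap conjectured in [10] is at most polylogarithmic.
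3. **A lower bound for every noise profile.** Suppose the noise level is a Lipschitz function of the objective value. We determine the minimax complexity over all randomized algorithms up to logarithms, and `Tree-SARAH` attains it without knowing that function (Theorem 7).

If smoothness holds only in the $q$-th moment, the term $t$ becomes $t^{q/(q-1)}$. Proposition 8 shows that this exponent is necessary.

**Table 1.** Queries needed to reach $\|\nabla f\|\le\epsilon$ when $L,\Delta,\sigma=O(1)$. Here $B=\epsilon^{-2}\wedge n$, $c>0$ is fixed, and $K,W$ are defined in Section 4.2. The earlier methods and the last row need only mean-square smoothness. Our other rows assume smooth components.

| Method | Noise | Complexity | Required knowledge |
|---|---|---|---|
| `PAGE` [20] | bounded | $O(B+\sqrt B/\epsilon^2)$ | $L,\sigma,\epsilon$ |
| `Q-Geom-SARAH` [10] | bounded | $\tilde O\big((n^{3/2}+\frac{\sqrt n}\mu)\wedge\frac1{\epsilon^3}\wedge\frac{\sqrt n}{\epsilon^2}\big)$ | $L$ |
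| `E-Geom-SARAH` [10] | bounded | $\tilde O\big((\mu\wedge\epsilon)^{-2-c}\wedge(n+\frac{\sqrt n}\mu)\wedge\frac1{\epsilon^4}\wedge\frac{\sqrt n}{\epsilon^2}\big)$ | $L$ |
| Jiang et al. [13] | bounded | $O(\epsilon^{-3})$, or $O(\epsilon^{-2})$ without noise | none |
| `PASTA` [8] | growing | $O(\epsilon^{-4})$ | problem constants, $\epsilon$ |
| **`Tree-SARAH`** (Thm. 4) | arbitrary | $\tilde O\big(K(\epsilon/3)+W(\epsilon/3)\big)$ | $L$ |
| Cor. 5 | bounded | $\tilde O\big(B+\sqrt B(\frac1{\epsilon^2}\wedge\frac1\mu)\big)$ | $L$ |
| Thm. 7 | profile $\bar\sigma$ | $\tilde O\big(\epsilon^{-2}+\epsilon^{-3}\int\bar\sigma\big)$ | $L$ |
| Cor. 6 | arbitrary; $f$ fixed, $C^\infty$, coercive | $\epsilon^{-2-o(1)}$ | $L$ |

Several ingredients are known. Normalized steps come from `SPIDER`. Binary trees of gradient differences, with preset batch sizes, appear in private optimization [2, 3] and are related to `SNVRG`. Choosing sample sizes from the observed spread is standard in adaptive sampling [4] and multilevel Monte Carlo [9]. Our contribution is the quantity $W$, the matching bounds in terms of it, and their consequences.

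## 2 Preliminaries

### 2.1 Notation and assumptions

We write $\wedge$ and $\vee$ for minimum and maximum. The symbol $\lesssim$ hides a universal constant. The symbol $\tilde O$ also hides factors polylogarithmic in its argument, in $1/\delta$ and in $\|\nabla f(x_0)\|/\epsilon$.

A query returns $(f_\xi(x),\nabla f_\xi(x))$ for a fresh or previously drawn sample. For a finite sum, any index may be requested. We assume $\nabla f=\mathbb E\nabla f_\xi$.

**Assumption 1.** $\mathbb E\|\nabla f_\xi(x_0)\|^2<\infty$, and for some $q\in[2,\infty]$,
$$\big(\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^q\big)^{1/q}\le L\|x-y\|\quad\text{for all }x,y.$$

The case $q=\infty$ says that the components are $L$-smooth, and $q=2$ is mean-square smoothness. Put
$$p=\frac q{q-1}\in[1,2],\qquad \Phi(\ell)=\ell^p\wedge\ell\, n^{1/q}.$$
For $q=\infty$ this means $p=1$ and $\Phi(\ell)=\ell$.

**Assumption 2.** For some $\mu\ge0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$. This is vacuous when $\mu=0$.

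Let $Z(x)=\nabla f_\xi(x)-\nabla f(x)$ be the noise, and define
$$\sigma(x)^2=\mathbb E\|Z(x)\|^2,\qquad\sigma(x,y)^2=\mathbb E\|Z(x)-Z(y)\|^2.$$
Then $\sigma(\cdot,\cdot)$ is a pseudometric, and $|\sigma(x)-\sigma(y)|\le\sigma(x,y)\le\sigma(x)+\sigma(y)$. Let $L_0\le L$ be any positive constant with $\sigma(x,y)\le L_0\|x-y\|$. The choice $L_0=L$ is always valid. We do not assume that $\sigma(x)$ is bounded.

### 2.2 Complexity without a target accuracy

Fix $\delta\in(0,1/4]$. An algorithm reports a point $\hat x_T$ after $T$ queries, and its complexity is
$$\mathrm{Comp}(\epsilon)=\min\big\{T:\ \mathbb P(\|\nabla f(\hat x_{T'})\|\le\epsilon)\ge1-\delta\ \text{ for all }T'\ge T\big\}.$$
Our algorithm is given only $\delta$, $n$ and the smoothness condition $(L,q)$. In the terminology of [10, 18], it is *$\epsilon$-independent* and *almost universal*.

### 2.3 The variation of the noise

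To a sequence $z_0,\dots,z_t$ we add a formal root $z_{-1}$ with $\nabla f_\xi(z_{-1})=0$, so that $\sigma(z_{-1},x)=\sigma(x)$.

**Definition 1.** The *quadratic variation* of the noise along $z_0,\dots,z_t$ at tolerance $a$ is
$$W_a(z_0,\dots,z_t)=\max_{-1\le t_0<\dots<t_r\le t}\ \sum_{i=1}^r\Big(n\wedge\frac{\sigma(z_{t_{i-1}},z_{t_i})^2}{a^2}\Big).$$

Each summand is the number of samples that suffices to estimate one gradient difference to accuracy $a$.

### 2.4 A mean estimator that reports its error

For a random vector $X=X(\xi)$, the procedure $\texttt{Block}(X,b)$ returns a pair $(u,\rho)$.

- If $b\ge n$, it computes $u=\mathbb EX$ exactly and sets $\rho=0$.
- Otherwise it draws $M$ independent averages $Y_1,\dots,Y_M$, each of $b$ i.i.d. copies of $X$. It returns the center $u$ and radius $\rho$ of a smallest closed ball that is centered at some $Y_i$ and contains more than $15M/16$ of them.

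This is the robust estimator studied in [11]. We need the additional fact that $\rho$ controls the error, up to the effect of the largest single sample.

**Lemma 1.** Let $b<n$ and let $M$ be even. Put $\tau^2=\mathbb E\|X-\mathbb EX\|^2/b$ and $m_b^2=\mathbb E\max_{i\le b}\|X_i-\mathbb EX\|^2$. With probability at least $1-2e^{-M/512}$,
$$\rho\le12\tau,\qquad\|u-\mathbb EX\|\le18\tau\le72\,(\rho+m_b/b).$$

Bounding the maximum of the $q$-th powers by their sum gives
$$m_b/b\le b^{-1/p}\big(\mathbb E\|X-\mathbb EX\|^q\big)^{1/q}.\tag2$$

The $\nu$-th call to `Block` in a run uses fresh samples and $M_\nu=2\lceil256\ln(4\nu^2/\delta)\rceil$ averages. Let $\mathcal E$ be the event that every call with $b<n$ satisfies Lemma 1. Conditioning on the past and summing over $\nu$ gives $\mathbb P(\mathcal E)\ge1-\delta$.

## 3 Algorithm

For $k\ge1$, let $\pi(k)$ be $k$ with its lowest nonzero binary digit cleared, and let $\Lambda_k=\lfloor\log_2k\rfloor+1$. We attach iterate $k$ to iterate $\pi(k)$, whereas `SARAH` attaches it to $k-1$ and `SVRG` to $0$. Every time scale is then represented, and the samples themselves determine how much is spent on each.

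> **Algorithm 1** (gradient tracking). *Input:* tolerance $a$, point $z_0$, vector $v_0$. On receiving $z_k$, for $k=1,2,\dots$:
>
> 1. Let $X=\nabla f_\xi(z_k)-\nabla f_\xi(z_{\pi(k)})$ and $b=1\vee\big\lceil(288\Lambda_kL\|z_k-z_{\pi(k)}\|/a)^p\big\rceil$.
> 2. Compute $(u,\rho)=\texttt{Block}(X,b)$. While $\rho>a/(144\Lambda_k)$, double $b$ and repeat.
> 3. Output $v_k=v_{\pi(k)}+u$.

The initial batch size protects against noise that is too rare to be observed. The doubling pays for noise that is observed.

Smoothness gives no such protection for $v_0$, which is not a difference. The outer loop therefore gives each $v_0$ a fixed share of the budget.

> **Algorithm 2** (`Tree-SARAH` with budget $T$). Set $M=M_T$, $\Lambda=\Lambda_T+1$, $B_j=\lfloor T/(4M(j+\Lambda)^2)\rfloor$ and $y_0=x_0$. To *stop* means to return the last $y_j$ defined.
>
> 1. Stop if $B_0=0$. Let $a_0$ be the norm of the estimate from $\texttt{Block}(\nabla f_\xi(x_0),B_0)$. Stop if $a_0=0$.
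> 2. For epochs $j=1,2,\dots$:
>    - Stop if $B_j=0$. Set $a_j=2^{-j}a_0$ and $z_0=y_{j-1}$.
>    - Compute $(v_0,\rho)=\texttt{Block}(\nabla f_\xi(z_0),B_j)$. Stop if $\rho>a_j/1152$.
>    - For $k=0,1,\dots$, while $\|v_k\|>a_j$, set $z_{k+1}=z_k-\frac{a_j}{8L}\frac{v_k}{\|v_k\|}$ and obtain $v_{k+1}$ from Algorithm 1 with tolerance $a_j/8$. Stop if this inner loop would exceed $B_j/8$ queries.
>    - Let $y_j$ be the last iterate.

A run makes at most $2\sum_jB_j\le T$ calls to `Block`, and hence at most $2M\sum_jB_j\le T$ queries. To remove the budget, run the algorithm with $T=1,2,4,\dots$. After $T'$ queries, report the result for the largest such $T$ with $2T-1\le T'$.

## 4 Convergence Analysis

We first determine the cost of one epoch, then analyze the full algorithm, and finally compare it with arbitrary tuned algorithms. Assumptions 1 and 2 hold throughout. Proofs are in Appendix A.

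### 4.1 The cost of one epoch

**Theorem 2.** Run Algorithm 1 on any sequence of points, possibly chosen adaptively. On $\mathcal E$, for every $t\ge1$,
$$\|v_t-\nabla f(z_t)\|\le\|v_0-\nabla f(z_0)\|+a.$$
Let $\ell=\frac La\sum_{k\le t}\|z_k-z_{k-1}\|$, and let $M$ be the largest number of averages used in a call so far. The number of queries spent on $v_1,\dots,v_t$ is
$$O\Big(M\Lambda_t^3\,\big[t+\Phi(\ell)+W_a(z_0,\dots,z_t)\big]\Big).$$

The factor $M$ is logarithmic in the number of calls and in $1/\delta$. For smooth components and steps of length at most $a/L$, the cost is therefore $\tilde O(t+W_a)$. An accurate $v_0$ needs a batch of order $1+(n\wedge\sigma(z_0)^2/a^2)\le1+W_a$, so it fits within the same bound.

We next define the estimators with which we compete.

**Definition 2.** Fix $z_0,\dots,z_t$. A *difference estimator* consists of a graph on $\{-1,0,\dots,t\}$, a batch size $b_e\ge1$ for each edge, and a unit flow $\varphi_k$ from $-1$ to each $k\ge0$. For $e=(j,k)$, let $D_e$ be the average of $\nabla f_\xi(z_k)-\nabla f_\xi(z_j)$ over $b_e$ samples, drawn with or without replacement and independently of the other edges. The estimates are $v_k=\sum_e\varphi_k(e)D_e$, and the cost is $\sum_eb_e$. The estimator is *nested* if no two edges $(j,k)$ and $(j',k')$ satisfy $j<j'<k<k'$.

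The flow condition makes the expectation of $v_k$ telescope to $\nabla f(z_k)$. Minibatch `SGD` and all the estimators of Section 1.1 are nested, once their restart times are fixed and their snapshots are taken at the current iterate. The same is true of their variants with arbitrary time-varying parameters.

**Theorem 3.** Fix any problem and any points $z_0,\dots,z_t$. Every nested estimator with $\mathbb E\|v_k-\nabla f(z_k)\|^2\le a^2$ for all $k$ has cost at least
$$(t+1)\ \vee\ \frac{W_a(z_0,\dots,z_t)}{128\,(1+\ln(t+1))}.$$

No worst case is taken here. The bound holds on the given problem, and the estimator may depend on the data distribution and on the entire trajectory. Theorems 2 and 3 are what we mean by instance optimality.

*Remark 1.* Even the best `SARAH` schedule can be polynomially worse. Take $n=\infty$, $f_\xi(x)=\frac L2\sum_i\xi_ix_i^2$ with independent random signs, and $z_k=\frac aL(e_1+\dots+e_k)$. Then $\sigma(z_j,z_k)^2=(k-j)a^2$, so $W_a=t$. For `SARAH`, a restart after time $t/2$ costs at least $t/2$. By Cauchy–Schwarz, $m$ consecutive recursive steps cost at least $m^2$. The total is $\Omega(t^{3/2})$.

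*Remark 2.* Nestedness cannot be dropped from Theorem 3. If a trajectory retraces one segment many times, crossing edges can join repeated points with zero variance.

### 4.2 Complexity of `Tree-SARAH`

To obtain a bound that depends only on the problem, we maximize over the paths of slightly inexact normalized gradient descent.

**Definition 3.** An *$a$-descent* is a sequence $z_0,\dots,z_t$, with $t\ge0$, such that $\|\nabla f(z_0)\|\le3a$ and, for each $k<t$,
$$z_{k+1}=z_k-\frac a{8L}\frac{v_k}{\|v_k\|}\quad\text{for some $v_k$ with }\|v_k\|>a,\ \ \|v_k-\nabla f(z_k)\|\le\frac a4.$$
Recursively, it is *reachable* if $z_0=x_0$ or if $z_0$ is the last point of a reachable $2a$-descent. Taking suprema over all reachable $a$-descents with $a\ge\epsilon$, set
$$K(\epsilon)=1+\sup t,\qquad W(\epsilon)=\sup W_a(z_0,\dots,z_t).$$

Thus $K$ counts the steps of a noiseless method, and $W$ measures the noise along those steps.

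**Theorem 4.** For every $\epsilon>0$, `Tree-SARAH` satisfies
$$\mathrm{Comp}(3\epsilon)=\tilde O\big(\Phi(K(\epsilon))+W(\epsilon)\big).$$
For smooth components this is $\tilde O(K(\epsilon)+W(\epsilon))$.

A variance assumption now serves only to estimate $W$. It does not change the algorithm.

**Corollary 5.** Let $K_0=1+\big(\frac{L\Delta}{\epsilon^2}\wedge\frac L\mu\big)$. Then
$$\mathrm{Comp}(\epsilon)=\tilde O\Big(\Phi(K_0)+(S\wedge n)+\frac{L_0}LK_0\sqrt{S\wedge n}\Big)$$
in each of the following cases.

- **(a)** $\sigma(x)^2\le\sigma_0^2+\alpha(f(x)-f^\star)+\beta\|\nabla f(x)\|^2$ on $\{f\le f(x_0)\}$, with $S=\sigma_0^2/\epsilon^2+\alpha K_0/L+\beta$.
- **(b)** $\sigma(x)\le\sigma_0+L_1\|x-x_0\|$, with $S=(\sigma_0/\epsilon+L_1\Delta/\epsilon^2)^2$. This always holds with $\sigma_0=\sigma(x_0)$ and $L_1=L_0$.
- **(c)** $\mu>0$ and $\sigma(x)\le\sigma_0$ at every minimizer, with $S=(\sigma_0/\epsilon+L_0/\mu)^2$.

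Take $q=\infty$. With $\alpha=\beta=0$, case (a) is at least as good, up to logarithms, as every bound in [10], including the tuned ones. Under the PL condition, the complexity of reaching $f-f^\star\le\epsilon^2$ follows by replacing $\epsilon$ with $\sqrt\mu\,\epsilon$. Case (b) gives the tuned rate of [8]. When $\sigma_0=0$ and $\mu>0$, cases (a) and (c) give a complexity polylogarithmic in $1/\epsilon$.

An $\epsilon$-independent method is run on one fixed objective as $\epsilon\to0$. If that objective is smooth enough, the exponent drops to that of estimating a single mean, with no convexity or Łojasiewicz condition.

**Corollary 6.** Suppose $f$ is $C^\infty$ and $\{f\le f(x_0)\}$ is bounded. Then $\mathrm{Comp}(\epsilon)=O(\epsilon^{-2-\nu})$ as $\epsilon\to0$, for every $\nu>0$. The constant depends on $\nu$, $\delta$ and the problem, including its dimension.

### 4.3 Lower bounds for arbitrary algorithms

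Theorem 3 concerns nested estimators on a given trajectory. We now allow any algorithm and any trajectory.

Let $\bar\sigma:[0,\Delta]\to[0,\infty)$ be $(L_0/\epsilon)$-Lipschitz. Every fixed Lipschitz function qualifies once $\epsilon$ is small. Let $\mathcal P(\bar\sigma)$ be the class of online problems, in any dimension, with $L$-smooth components, gap at most $\Delta$, $\sigma(x,y)\le L_0\|x-y\|$, and
$$\sigma(x)\le\bar\sigma\big(f(x_0)-f(x)\big)\quad\text{whenever }f(x)\le f(x_0).$$

**Theorem 7.** Suppose $L\Delta/\epsilon^2$ exceeds a universal constant, and let
$$R=\frac{L\Delta}{\epsilon^2}+\frac{(\min\bar\sigma)^2}{\epsilon^2}+\frac{L_0}{\epsilon^3}\int_0^\Delta\bar\sigma(h)\,dh.$$
`Tree-SARAH` has $\mathrm{Comp}(\epsilon)=\tilde O(R)$ on $\mathcal P(\bar\sigma)$. Conversely, suppose a randomized algorithm, which may know all these parameters, makes at most $T$ queries and attains $\|\nabla f\|\le\epsilon$ with probability at least $3/4$ throughout $\mathcal P(\bar\sigma)$. Then
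$$T\gtrsim R/\log(L\Delta/\epsilon^2).$$
The hard problems satisfy the PL condition with $\mu\gtrsim\epsilon^2/\Delta$.

For example, take $L=L_0=\Delta=1$ and $\bar\sigma(h)=(1-|h-\frac12|/\epsilon)_+$. Bounds based on the largest variance give $\epsilon^{-3}$, while the true complexity is $\tilde\Theta(\epsilon^{-2})$.

For constant $\bar\sigma$, one can apply the theorem with gap $\Delta\wedge c\epsilon^2/\mu$ for a small constant $c$. This shows that the online bounded-variance case of Corollary 5 is optimal up to logarithms for smooth components, with or without the PL condition, once $K_0$ exceeds a constant.

Finally, the dependence on $q$ in Theorem 4 is necessary.

**Proposition 8.** Let $q<\infty$, $n=\infty$ and $\delta=1/4$. Suppose an algorithm satisfies
$$\mathrm{Comp}(C\epsilon)\le\Psi\big(K(\epsilon),W(\epsilon),\|\nabla f(x_0)\|/\epsilon\big)$$
for all $\epsilon$ and all problems obeying Assumption 1, where $C$ is a constant and $\Psi$ is any finite function. On the noiseless problem $f(x)=\mu x^2/2-x$ with $x_0=0$, it has $\mathrm{Comp}(1/2)=\Omega((L/\mu)^p)$ as $\mu\to0$. On this problem $K\lesssim L/\mu$ and $W=0$.

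## 5 Conclusion

For smooth components, the cost of nested variance reduction on a given problem and trajectory is the number of steps plus the quadratic variation of the noise, up to logarithms. This cost can be attained online from $L$ alone.

Our guarantees hold with high probability rather than in expectation, and we have not optimized constants or logarithms. Under mean-square smoothness alone, the online bound contains $K^2$, so methods that rely on a uniform variance bound can be faster when that bound holds. The best competitive ratio, and the corresponding theory for estimators that are not nested, remain open.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

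[3] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[4] R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.

[5] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

[6] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[8] A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[9] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[10] S. Horváth, L. Lei, P. Richtárik, M. I. Jordan. Adaptivity of stochastic gradient methods for nonconvex optimization. arXiv:2002.05359, 2020.

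[11] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[12] W. Jiang, S. Yang, Y. Wang, L. Zhang. Adaptive variance reduction for stochastic optimization under weaker assumptions. arXiv:2406.01959, 2024.

[13] W. Jiang, Y. Wang, S. Yang, L. Zhang, Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026.

[14] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[15] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[16] A. Kavis, S. Skoulakis, K. Antonakopoulos, L. Dadi, V. Cevher. Adaptive stochastic variance reduction for non-convex finite-sum minimization. *NeurIPS*, 2022.

[17] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.

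[18] L. Lei, M. I. Jordan. On the adaptivity of stochastic gradient-based optimization. arXiv:1904.04480, 2019.

[19] L. Lei, C. Ju, J. Chen, M. I. Jordan. Non-convex finite-sum optimization via SCSG methods. *NeurIPS*, 2017.

[20] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[21] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[22] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[23] M. Sharir, P. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[24] Q. Tran-Dinh, N. Pham, D. Phan, L. Nguyen. Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization. Preprint, 2019.

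[25] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

[26] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

# Appendix

## A Proofs

The four standard facts that we use are stated in Appendix B.

### A.1 Proof of Lemma 1

We may assume $\tau>0$. By Chebyshev's inequality, $\mathbb P(\|Y_i-\mathbb EX\|>6\tau)\le1/36$. By Hoeffding's inequality, more than $15M/16$ of the $Y_i$ lie within $6\tau$ of $\mathbb EX$, except with probability $e^{-M/512}$. In that case $\rho\le12\tau$. The selected ball contains one of these points, so $\|u-\mathbb EX\|\le18\tau$.

It remains to show that $\tau\le4(\rho+m_b/b)$. Suppose $m_b<b\tau/4$, since otherwise there is nothing to prove. We follow the stopping argument behind Kolmogorov's converse inequality.

Let $S_k=\sum_{i\le k}(X_i-X_i')$, where the $X_i'$ are independent copies. Let $\kappa$ be the first $k\le b$ with $\|S_k\|>b\tau/2$, or $b$ if there is none. Then $\|S_\kappa\|\le b\tau/2+\max_i\|X_i-X_i'\|$, so optional stopping gives
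$$2b\tau^2\,\mathbb E\kappa=\mathbb E\|S_\kappa\|^2\le(b\tau/2+2m_b)^2\le b^2\tau^2.$$
Hence $\mathbb E\kappa\le b/2$, and therefore $\mathbb P(\max_{k\le b}\|S_k\|>b\tau/2)\ge1/2$. By Fact 1,
$$\mathbb P(\|Y_1-Y_2\|>\tau/2)\ge1/4.$$

Split the $Y_i$ into $M/2$ pairs. Except with probability $e^{-M/64}$, at least $M/16$ pairs are more than $\tau/2$ apart. A ball of radius $\tau/4$ misses a point of each such pair. Thus $\rho>\tau/4$. ∎

### A.2 Proof of Theorem 2

Write $\ell_k=L\|z_k-z_{\pi(k)}\|/a$ and $\sigma_k=\sigma(z_{\pi(k)},z_k)$.

*Accuracy.* At step $k$, the centered vector $X-\mathbb EX$ has $L^q$ norm at most $2a\ell_k$. By Lemma 1, (2) and the initial choice of $b$, the accepted estimate has error at most
$$72\Big(\frac a{144\Lambda_k}+\frac{2a\ell_k}{b^{1/p}}\Big)\le\frac a{\Lambda_k}.$$
The chain $t,\pi(t),\pi(\pi(t)),\dots$ reaches $0$ in at most $\Lambda_t$ steps. All its nonzero members $k$ have $\Lambda_k=\Lambda_t$. The errors along it therefore sum to at most $a$.

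*Cost.* Since $\rho\le12\sigma_k/\sqrt b$, the doubling ends once $b\ge n$ or $b\ge(1728\Lambda_k\sigma_k/a)^2$. As $p\le2$, the values of $b\wedge n$ used at step $k$ sum to
$$O\Big(1+\Lambda_t^2\big[(n\wedge\ell_k^p)+(n\wedge\sigma_k^2/a^2)\big]\Big).$$

Group the indices $k\le t$ by the value of $k-\pi(k)$. There are $\Lambda_t$ groups, and within a group the intervals $[\pi(k),k]$ have disjoint interiors. So within a group,
$$\sum_k(n\wedge\sigma_k^2/a^2)\le W_a\qquad\text{and}\qquad\sum_k\ell_k\le\ell.$$
Since $n\wedge\ell_k^p\le\ell_kn^{1/q}$, the second inequality gives $\sum_k(n\wedge\ell_k^p)\le\Phi(\ell)$. A call costs at most $2M(b\wedge n)$ queries, and summing over the groups finishes the proof. ∎

### A.3 Proof of Theorem 3

The graph is connected, so it has at least $t+1$ edges. Assume $W_a>0$.

*Choice of a scale.* Sort the summands of a maximizing sum in Definition 1 as $w_1\ge\dots\ge w_r$, where $r\le t+1$. Since $\sum_{i\le r}1/i\le1+\ln(t+1)$, some $m$ satisfies
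$$mw_m\ge\frac{W_a}{1+\ln(t+1)}.$$
Put $h=a\sqrt{w_m}$. There are $m$ index intervals with disjoint interiors whose endpoints are at $\sigma$-distance at least $h$.

*Many separated vertices.* Give the edge $e=(j,k)$ the length $\sigma_e=\sigma(z_j,z_k)$, and let $\operatorname{dist}$ be the shortest-path distance. By the triangle inequality, it dominates $\sigma$. Choose a maximal set $\mathcal C$ of vertices that contains the root and has pairwise distances at least $h/2$.

A shortest-path forest rooted at $\mathcal C$ splits the vertices into $|\mathcal C|$ connected clusters. Each vertex is at distance less than $h/2$ from its center. Hence the endpoints of each of the $m$ intervals lie in different clusters.

Place the vertices in order on a line and draw the edges as arcs above it. By nestedness, the arcs do not cross. Two disjoint connected clusters therefore cannot interleave, so the sequence of cluster labels contains no alternation $xyxy$. By Fact 2, it changes value at most $2|\mathcal C|-2$ times. Thus $|\mathcal C|-1\ge m/2$.

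*Cost near each center.* Let $c\in\mathcal C$ be different from the root. Let $E_c$ be the set of edges with an endpoint at distance less than $h/4$ from $c$. Each edge belongs to at most two such sets. We claim that
$$\sum_{e\in E_c}b_e\ge w_m/32.$$

If some $e\in E_c$ has $b_e\ge n/2$, this follows from $w_m\le n$. Otherwise each $D_e$ with $e\in E_c$ has variance at least $\sigma_e^2/(2b_e)$. By independence,
$$\sum_{e\in E_c}\varphi_c(e)^2\sigma_e^2/b_e\le2a^2.$$
The function $\psi(k)=(h/4-\operatorname{dist}(c,k))_+$ equals $h/4$ at $c$ and $0$ at the root. It changes by at most $\sigma_e$ along each edge, and only along edges of $E_c$. Since $\varphi_c$ is a unit flow,
$$\frac h4\le\sum_{e\in E_c}|\varphi_c(e)|\,\sigma_e\le\Big(2a^2\sum_{e\in E_c}b_e\Big)^{1/2}.$$
This proves the claim. The total cost is at least $\frac12\cdot\frac m2\cdot\frac{w_m}{32}$. ∎

### A.4 Proof of Theorem 4

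Let $N=\Phi(K(\epsilon))+W(\epsilon)$, and note that $N\ge K(\epsilon)$. Put $g=\|\nabla f(x_0)\|\vee\epsilon$ and $\Gamma=\ln(Tg/(\delta\epsilon))$. It suffices to show that, on $\mathcal E$, Algorithm 2 returns a point with gradient norm at most $3\epsilon$ whenever $T\ge C\Gamma^7N$, for a large universal $C$.

We have $M,\Lambda\lesssim\Gamma$. For any prescribed constant $C'$, a large enough $C$ therefore gives
$$B_j\ge C'M\Lambda^3N\qquad\text{for all }j\le1+\log_2(g/\epsilon)+\Lambda.\tag3$$
Suppose $z$ lies on a reachable $a$-descent with $a\ge\epsilon$. Using the root in Definition 1, we get $n\wedge\sigma(z)^2/a^2\le N$. For $j$ as in (3), it follows that
$$B_j\ge n\qquad\text{or}\qquad\sigma(z)/\sqrt{B_j}\le10^{-5}a.\tag4$$

*Initialization.* The single point $x_0$ is a reachable $g$-descent. By (4) and Lemma 1, $\big|a_0-\|\nabla f(x_0)\|\big|\le g/100$. Hence $a_0\le1.01g$ and $g\le\epsilon\vee1.02a_0$. If $a_0=0$, we are done.

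Otherwise let $j^*$ be the first $j\ge0$ with $a_j<2\epsilon$. Then $a_j\ge\epsilon$ for $1\le j\le j^*$, and $j^*\le1+\log_2(g/\epsilon)$.

*Epochs $1,\dots,j^*$ are completed.* We argue by induction. Suppose the single point $y_{j-1}$ is a reachable $a_j$-descent. This holds for $j=1$ when $j^*\ge1$, because then $g\le3a_1$.

By (4) and Lemma 1, the test on $\rho$ is passed and $\|v_0-\nabla f(z_0)\|\le a_j/8$. By Theorem 2, every $v_k$ has error at most $a_j/4$. The iterates therefore form a reachable $a_j$-descent, which has fewer than $K(\epsilon)$ steps.

In Theorem 2 we have $\ell=t$ and $W_{a_j/8}\le64W_{a_j}$. The inner loop thus uses $O(M\Lambda^3N)$ queries, which is at most $B_j/8$ by (3). So the epoch is completed, and
$$\|\nabla f(y_j)\|\le5a_j/4\le3a_{j+1}.$$
This continues the induction.

Put $y=y_{j^*}$. Whether or not $j^*=0$, we have $\|\nabla f(y)\|\le3\epsilon$, and $y$ lies on a reachable $a$-descent with $a\in[\epsilon,3\epsilon]$.

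*Later epochs do no harm.* Let $y_J$ be the output, and assume $J>j^*$. Set $i=J\wedge(j^*+\Lambda)$, so that $a_i<\epsilon$.

Each epoch takes at most $T$ steps, and $2^\Lambda\ge2T$. The epochs after $j^*+\Lambda$ therefore move the iterate by at most $\epsilon/(8L)$ in total. It suffices to prove $\|\nabla f(y_i)\|\le2\epsilon$.

Let $e$ be the error of $v_0$ in epoch $i$. By Theorem 2,
$$\|\nabla f(y_i)\|\le9a_i/8+\|e\|.$$
If $B_i\ge n$, then $e=0$. Suppose $B_i<n$. Split the noise as $Z(y_{i-1})=Z(y)+(Z(y_{i-1})-Z(y))$. Apply (2) with exponent $2$ to the first part and with exponent $q$ to the second. Lemma 1 and the test on $\rho$ then give
$$\|e\|\le\frac{a_i}{16}+\frac{72\,\sigma(y)}{\sqrt{B_i}}+\frac{144L\|y_{i-1}-y\|}{B_i^{1/p}}.\tag5$$
By (4), the middle term is at most $\epsilon/8$.

For $j^*<j<i$ we have $i+\Lambda\le2(j+\Lambda)$, so $B_j/8\le B_i<n$. Every batch size in the inner loop of epoch $j$ was therefore at most $B_i$. Step 1 of Algorithm 1 then forces
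$$L\|z_k-z_{\pi(k)}\|\le\frac{a_jB_i^{1/p}}{2304\,\Lambda_k}.$$
Summing along the chain from the last iterate to $z_0$ gives $L\|y_j-y_{j-1}\|\le a_jB_i^{1/p}/2304$. Since $\sum_{j>j^*}a_j<2\epsilon$, the last term of (5) is at most $\epsilon/8$. Hence $\|\nabla f(y_i)\|\le2\epsilon$. ∎

### A.5 Proofs of the corollaries

**Lemma 9.** Every step of an $a$-descent satisfies
$$\|\nabla f(z_k)\|\ge\frac{3a}4,\qquad f(z_{k+1})\le f(z_k)-\frac a{16L}\|\nabla f(z_k)\|.\tag6$$
Moreover, with $\gamma=L_0/L$,
$$W_a\lesssim t+\Big(n\wedge\frac{\sigma(z_0)^2}{a^2}\Big)+\gamma\sum_{k<t}\Big(\sqrt n\wedge\frac{\sigma(z_k)}a\Big).\tag7$$

*Proof.* The first inequality is immediate. By smoothness, a step decreases $f$ by at least $\frac a{8L}(\|v_k\|-\frac a4-\frac a{16})$. Since $\|v_k\|>a$, the bracket is at least $\frac12(\|v_k\|+\frac a4)\ge\frac12\|\nabla f(z_k)\|$. This proves (6).

For (7), take $0\le j<k\le t$ and let $D=\sqrt n\wedge\sigma(z_j,z_k)/a$. One step has $\sigma$-length at most $\gamma a$, so $D\le\gamma(k-j)$. If $D<8\gamma$, then $D^2\le64$.

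Otherwise, note that one of the two endpoints has $\sigma/a\ge D/2$. The $\lfloor D/(4\gamma)\rfloor\ge D/(8\gamma)$ indices of $[j,k)$ closest to that endpoint all have $\sigma/a\ge D/4$. Hence
$$D^2\le32\gamma\sum_{j\le i<k}\big(\sqrt n\wedge\sigma(z_i)/a\big).$$
Sum these bounds over disjoint intervals. For a pair involving the root, use $\sigma(z_k)^2\le2\sigma(z_0)^2+2\sigma(z_0,z_k)^2$. ∎

In what follows we bound $K(\epsilon)$ and $W(\epsilon)$. Applying Theorem 4 at $\epsilon/3$ changes only constants.

**Proof of Corollary 5.** Consider a reachable $a$-descent with $a\ge\epsilon$. Its initial gap satisfies
$$f(z_0)-f^\star\le\Delta\wedge\frac{9a^2}{2\mu}\lesssim\frac{K_0a^2}L.$$
By (6), $t\lesssim K_0$ and $\sum_{k<t}\|\nabla f(z_k)\|\lesssim K_0a$. By (7), it now suffices to show that
$$\sigma(z_0)\lesssim a\sqrt S\qquad\text{and}\qquad\sum_{k<t}\sigma(z_k)\lesssim K_0a\sqrt S.$$

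In case (a), these follow from the bounds just obtained and from $\|\nabla f(z_0)\|\le3a$.

In case (b), (6) shows that $f$ falls by at least $3\epsilon/8$ per unit of distance travelled from $x_0$. Hence $\|z_k-x_0\|\le8\Delta/(3\epsilon)$, and $\sigma(z_k)\lesssim a\sqrt S$.

In case (c), Fact 3 places $z_k$ within $3a/\mu$ of a minimizer. Hence $\sigma(z_k)\le\sigma_0+3aL_0/\mu\lesssim a\sqrt S$. ∎

**Proof of Corollary 6.** Constants in this proof depend on the problem. Fix $\nu\in(0,1)$ and a closed ball containing $\{f\le f(x_0)\}$. By Fact 4 with a large order of differentiability, the values that $f$ takes at points of the ball with $\|\nabla f\|\le\lambda$ have measure $O(\lambda^{1-\nu})$.

For a reachable $a$-descent, let $\lambda=2^i\cdot3a/4$ with $i\ge0$. Consider the steps with $\lambda\le\|\nabla f(z_k)\|<2\lambda$. Along such a step the gradient norm stays below $3\lambda$. By (6), the intervals $[f(z_{k+1}),f(z_k)]$ have disjoint interiors and length at least $a\lambda/(16L)$. There are thus $O(\lambda^{-\nu}/a)$ such steps. Summing over $i$ gives $K(\epsilon)=O(\epsilon^{-1-\nu})$.

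The function $\sigma$ is bounded on the ball, so (7) gives $W(\epsilon)=O(\epsilon^{-2-\nu})$. Finally, $\Phi(K)\le K^2$, and $\nu$ is arbitrary. ∎

### A.6 Proof of Theorem 7

**Upper bound.** Along a reachable $a$-descent with $a\ge\epsilon$, the levels $h_k=f(x_0)-f(z_k)$ increase by at least $\eta=3\epsilon^2/(64L)$ per step. Hence $t\lesssim L\Delta/\epsilon^2$. The Lipschitz condition gives
$$\bar\sigma(h_k)\le\frac1\eta\int_{h_k}^{h_k+\eta}\bar\sigma+\epsilon\quad(k<t),\qquad\max\bar\sigma^2\le\min\bar\sigma^2+\frac{2L_0}\epsilon\int_0^\Delta\bar\sigma.$$
Substituting in (7) yields $W(\epsilon)\lesssim R$. The same argument applies at $\epsilon/3$, so Theorem 4 gives the claim.

**A hard family.** As in [1], we build a chain whose links must be discovered in order. Each link is hidden in many weakly biased signs. This device is used in [22], where its fresh-sample version is credited to Jin. Our chain confines the noise of each link to a narrow range of objective values.

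**Lemma 10.** There are universal constants $c,C_1>0$ with the following property. For every $m\ge1$, $A\ge1$ and $I\subseteq\{1,\dots,m\}$, there is a family of problems $F=\mathbb EF_\xi$, started at $0$, such that:

1. $\min F=0$, $F(0)\le m+1$, $\nabla F$ is $C_1$-Lipschitz, and $F\lesssim m\|\nabla F\|^2$.
2. $\nabla F_\xi-\nabla F$ is bounded by $C_1A$ and is $C_1A$-Lipschitz. It vanishes unless $F(0)-F\in[i-2,i]$ for some $i\in I$.
3. Every algorithm with fewer than $m\vee(|I|A^2/32)$ queries has, on some member of the family, output with $\|\nabla F\|\ge c/4$ with probability at least $1/2$.

*Proof.* The variable is $w=(w_1,\dots,w_m)\in(\mathbb R^D)^m$, with $D$ large. The family is indexed by unit vectors $\theta_i\in\{\pm D^{-1/2}\}^D$. Put $d_i=\|w_i-\theta_i\|$ and
$$\phi_i=\begin{cases}8d_i^2,&d_i\le1/4,\\1-8(1/2-d_i)_+^2,&d_i>1/4,\end{cases}\qquad H=\sum_j(\|w_j\|-2)_+^2.$$
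Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Define
$$P_i=H+\sum_{j<i}\phi_j,\qquad Q_i=\sum_{j\ge i}(1-\phi_j),\qquad U=P_{m+1},$$
$$G=\frac12\sum_{i\le m}\chi(P_i)\,d_i^2,\qquad F=U+cG.$$

Let $A_i=A$ for $i\in I$ and $A_i=1$ otherwise. A sample $\xi$ consists of vectors $\tilde\theta_i\in\{\pm A_iD^{-1/2}\}^D$, with all coordinates independent and $\mathbb E\tilde\theta_i=\theta_i$. In particular, $\tilde\theta_i=\theta_i$ for $i\notin I$. Set
$$F_\xi=F-c\sum_i\chi(P_i)\chi(Q_i)\langle\tilde\theta_i-\theta_i,w_i\rangle.\tag8$$

*Smoothness.* All Hessians below are understood almost everywhere. The functions $P_i$ and $Q_i$ are nonnegative and separable over blocks, with $O(1)$-Lipschitz gradients. Hence $\|\nabla P_i\|^2\lesssim P_i$ and $\|\nabla Q_i\|^2\lesssim Q_i$. It follows that $\chi(P_i)$ and $\chi(Q_i)$ have gradients and Hessians of norm $O(1)$.

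At a given $w$, the indices $i\le m$ with $P_i\le1/4$ form a possibly empty initial segment $\{1,\dots,k\}$. The other terms of $G$ vanish near $w$. If $k\ge1$, then $\sum_{i<k}d_i^2\le1/32$ and $\|w_k\|\le5/2$. Thus $\sum_{i\le k}d_i^2=O(1)$.

The vectors $\nabla d_i^2$ lie in different blocks and have norm $2d_i$. So $G$ and $\nabla G$ are $O(1)$. The Hessian of $G$ consists of three kinds of terms:

- $\frac12\sum_id_i^2\nabla^2\chi(P_i)$, which has norm $O(\sum_{i\le k}d_i^2)$;
- $\frac12\sum_i\nabla\chi(P_i)(\nabla d_i^2)^\top$ and its transpose, which have squared Frobenius norm $O(\sum_{i\le k}d_i^2)$;
- a block-diagonal matrix of norm at most $1$.

It is therefore $O(1)$ as well. Choose $c\le1$ so that $cG\le1/4$ and $c\|\nabla G\|\le1/4$. Then $F\ge0$, $F(\theta)=0$ and $F(0)=m+c/2$.

*Size of the gradient.* The gradient of $\phi_j$ vanishes when $\|w_j\|\ge2$. Hence
$$\|\nabla U\|^2=4H+\sum_j\|\nabla\phi_j\|^2,$$
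and in particular $F\le m+1+\|\nabla U\|^2$. If $\|\nabla U\|\ge1/2$, then $\|\nabla F\|\ge\|\nabla U\|/2\ge1/4$.

Suppose instead that $\|\nabla U\|<1/2$. Let $i$ be the first index with $d_i>1/4$, or $m+1$ if there is none. For $j<i$ we have $\|\nabla\phi_j\|^2=32\phi_j$, so $P_i\le\|\nabla U\|^2/4<1/16$. Thus $\chi(P_j)=1$ near $w$ for $j\le i$.

If $i\le m$, then $\phi_i>1/2$, so $\chi(P_j)=0$ near $w$ for $j>i$. The derivative of $U$ in the direction $w_i-\theta_i$ is nonnegative. Hence $\|\nabla F\|\ge cd_i>c/4$. If $i=m+1$, then $F=(8+c/2)\sum_jd_j^2$ near $w$.

In all cases $F\lesssim m\|\nabla F\|^2$, which completes item 1. We have also shown that
$$d_m>1/4\quad\Longrightarrow\quad\|\nabla F\|\ge c/4.\tag9$$

*The noise.* Term $i$ of the sum in (8) is supported on $\{P_i\le1/4,\ Q_i\le1/4\}$. These closed sets are disjoint, because on the $i$-th of them $\phi_i\ge3/4$ while $\phi_j\le1/4$ for $j<i$. On that set $\|w_i\|\le5/2$, and always $\|\tilde\theta_i-\theta_i\|\le2A$. The term therefore has gradient and Hessian $O(A)$. On the same set,
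$$F(0)-F=i-1-P_i+Q_i+c/2-cG\in[i-2,i].$$
This proves item 2.

*Information.* Suppose $d_j>1/2$ for all $j\ge i$. Near such a point, $\phi_j=1$ for $j\ge i$, $\chi(Q_i)=1$, and $\chi(P_j)=0$ for $j>i$. The two remaining terms that involve $\theta_i$ combine to
$$c\,\chi(P_i)\Big(\tfrac12\|w_i\|^2+\tfrac12-\langle\tilde\theta_i,w_i\rangle\Big).$$
So the answer to a query is given by a formula that involves only $\theta_1,\dots,\theta_{i-1}$ and $\tilde\theta_1,\dots,\tilde\theta_i$.

Draw the $\theta_i$ independently and uniformly. Split the queries into $m$ consecutive phases, with $n_i=1+\lfloor A_i^2/32\rfloor$ queries in phase $i$. Consider a surrogate oracle that uses the formula above throughout phase $i$, whether or not it is valid. Call a query in phase $i$ *lucky* if $d_j\le1/2$ for some $j\ge i$. The true and surrogate runs agree until the first lucky query.

In the surrogate run, a query in phase $i$ is independent of $\theta_j$ for $j>i$. It depends on $\theta_i$ only through at most $n_i-1$ independent copies of $\tilde\theta_i$, even if samples are reused. We may reveal $n_i-1$ such copies at the start of the phase.

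The law of one coordinate of one copy has Kullback–Leibler divergence at most $A_i^{-2}$ from a fair sign. By Pinsker's inequality, the two possible laws of that coordinate in all the copies are within total variation $1/4$ of each other. The best guess of its sign is therefore correct with probability at most $5/8$.

The coordinates of $\theta_i$ are independent given the copies. So for any guessing rule, the number of correct signs is stochastically dominated by $\mathrm{Bin}(D,5/8)$. The same holds for $\theta_j$ with $j>i$. The event $d_j\le1/2$ requires at least $3D/4$ correct signs, so it has probability at most $e^{-D/32}$.

Treat the output as one more query. For large $D$, a union bound shows that none of the first $\sum_in_i$ queries is lucky, with probability at least $1/2$. Since $\sum_in_i\ge m\vee(|I|A^2/32)$, item 3 follows from (9) by averaging over $\theta$. ∎

**Scaling.** Put $\epsilon'=8\epsilon/c$ and $f_\xi(x)=\epsilon'rF_\xi(x/r)$. One link then corresponds to a decrease of $u=\epsilon'r$ in $f$. Take $m=\lfloor\Delta/u\rfloor-1$, so that the gap is at most $\Delta$. By item 1, the PL constant is $\Omega(\epsilon'^2/(um))=\Omega(\epsilon^2/\Delta)$. The failure event in item 3 gives $\|\nabla f\|\ge2\epsilon$. We treat the three terms of $R$ in turn.

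*(First term.)* Take $I=\emptyset$ and $r=C_1\epsilon'/L$. This gives $T\ge m\gtrsim L\Delta/\epsilon^2$.

*(Second term.)* Let $s=\min\bar\sigma$. We may assume $s\ge2\epsilon$. Take $f_\xi(x)=Lx^2/2-\xi x$, where $\xi=\pm s$ has mean $2\epsilon$ or $-2\epsilon$. Both problems lie in $\mathcal P(\bar\sigma)$ and have PL constant $L$. A successful output identifies the sign of the mean. The Pinsker bound above gives $T\gtrsim s^2/\epsilon^2$.

*(Third term.)* Let $A\ge1$ and $r=2C_1A\epsilon'/L_0$, and suppose $u\le\Delta/3$. The components are then $L_0$-smooth, and the noise is at most $C_1A\epsilon'$. Define
$$\lambda=C_1A\epsilon'+4uL_0/\epsilon,$$
which is a universal multiple of $A\epsilon$. Cover $[0,\Delta]$ by the cells $[(i-1)u,iu]$ for $i<m$ and the last cell $[(m-1)u,\Delta]$. Each has length at most $3u$. Let $I$ index the cells on which $\bar\sigma$ reaches $\lambda$. Then $3u|I|\ge|\{\bar\sigma\ge\lambda\}|$, where the right side is Lebesgue measure.

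For $i\in I$, the noise of link $i$ occurs only at levels in $[(i-2)u,iu]$. These levels are within $4u$ of every point of cell $i$. By the Lipschitz condition, $\bar\sigma\ge C_1A\epsilon'$ at those of them that lie in $[0,\Delta]$. The problems therefore belong to $\mathcal P(\bar\sigma)$, and
$$T\gtrsim|I|A^2\gtrsim\frac{L_0}{\epsilon^3}\,\lambda\,|\{\bar\sigma\ge\lambda\}|.$$

As $A$ varies, this holds for all $\lambda$ between $C_2\epsilon$ and $\lambda_*=c_2L_0\Delta/\epsilon$, where $C_2,c_2>0$ are universal. Divide by $\lambda$ and integrate over this range, which may be empty. The result is
$$\frac{L_0}{\epsilon^3}\int_0^\Delta(\bar\sigma\wedge\lambda_*)\lesssim\frac{L_0\Delta}{\epsilon^2}+T\log\frac{L\Delta}{\epsilon^2}.\tag{10}$$

Finally, $\bar\sigma\le s+L_0\Delta/\epsilon$. If $s\le L_0\Delta/\epsilon$, then $\bar\sigma\lesssim\bar\sigma\wedge\lambda_*$, and (10) controls the third term of $R$. Otherwise that term is at most $2s^2/\epsilon^2\lesssim T$. Together these bounds give $R\lesssim T\log(L\Delta/\epsilon^2)$. ∎

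### A.7 Proof of Proposition 8

We use the rare-sample argument of [5]. Let $\mu\le L/2$. Let $T\ge1$ be any integer that is at least $\Psi(1,0,1/2)$ and at least $\mathrm{Comp}(1/2)$ on $f$. With probability at least $3/4$, the output on $f$ satisfies $|f'(\hat x_T)|\le1/2$, and hence $\hat x_T\ge1/(2\mu)$.

Consider the second problem
$$\tilde f_\xi(x)=f(x)+\tfrac L4(4T)^{1/q}\,\xi\,x^2,\qquad\xi\sim\mathrm{Bernoulli}\big(1/(4T)\big).$$
It satisfies Assumption 1, and it has $\sigma(0)=0$ and $|\tilde f'(0)|=1$. At $\epsilon=2$, (6) gives $K=1$ and $W=0$. Its output must therefore satisfy $|\tilde f'(\hat x_T)|\le2C$ with probability at least $3/4$.

With probability at least $3/4$, the first $T$ samples all have $\xi=0$, and the run is the same as on $f$. So with probability at least $9/16$,
$$\tilde f'(\hat x_T)\ge\frac L{4\mu(4T)^{1/p}}-\frac12.$$
These two events intersect, which forces $(4T)^{1/p}\ge L/(\mu(8C+2))$. Since $\Psi(1,0,1/2)$ does not depend on $\mu$, the claim follows. ∎

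## B Standard Facts

**Fact 1** (Lévy's inequality; see [6]). If $S_k$ are the partial sums of independent symmetric random vectors, then $\mathbb P(\max_{k\le b}\|S_k\|>h)\le2\,\mathbb P(\|S_b\|>h)$.

**Fact 2** (Davenport–Schinzel sequences of order two; see [23]). A sequence over $k$ symbols with no equal neighbors and no subsequence $xyxy$ with $x\ne y$ has length at most $2k-1$.

**Fact 3** ([15]). If $f$ has a Lipschitz gradient and satisfies Assumption 2 with $\mu>0$, then $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$.

**Fact 4** (quantitative Sard theorem [25]). Let $f$ be $C^k$, with $k\ge2$, near a closed ball in $\mathbb R^d$. As $\lambda\to0$, the values of $f$ at points of the ball with $\|\nabla f\|\le\lambda$ can be covered by $O(\lambda^{-d/(k-1)})$ intervals of length $\lambda^{k/(k-1)}$.
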